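# On the Evolution of Halfspaces with Dependent Attributes: Drilling through Unknown Sparse Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study evolution with Boolean loss when the attributes depend on one another in a way unknown to the mutator. The distribution is a Markov random field on $n$ Boolean variables. Only a constant bound $\Delta$ on the degree of its graph and a bound $\lambda$ on its width are given.

We show that correlations with an unknown halfspace suffice to compute, in time polynomial in $n$, $e^\lambda$ and the inverse accuracy, a list that contains an approximation of the field. No decay of correlations and no margin are assumed. Hence, for $\lambda=O(\log n)$, one mutator evolves all halfspaces over any family of such fields that can be sampled from approximate parameters. This covers Markov chains, fields of bounded treewidth and ferromagnetic Ising models. Conjunctions and decision lists need no sampler. The mutators come from Feldman's simulation and use randomized hypotheses.

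The bound on the width is sharp: for fixed $\Delta\ge 9$, decision lists are evolvable over the fields of degree $\Delta$ and width $\lambda$ if and only if $\lambda=O(\log n)$.

**Keywords:** evolvability, Boolean loss, correlational statistical queries, halfspaces, decision lists, conjunctions, Markov random fields, Ising models

## 1 Introduction

In Valiant's model of *evolvability* [23], a hypothesis is improved by mutation and selection. The only feedback is its empirical correlation with an ideal function. Feldman [9] proved that the model is equivalent to learning from *correlational statistical queries*, a restriction of the statistical queries of Kearns [18].

The force of this restriction depends on what is known about the distribution. If the distribution is built into the mutator, every class learnable from statistical queries is evolvable [4, 9]. If it is arbitrary, decision lists are not even weakly evolvable [9], and conjunctions are not evolvable [11]. One would like to know what happens in between, when the environment has structure but is not described to the mutator.

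Previous work on this question has concentrated on independent attributes. Valiant [23] evolved monotone conjunctions under the uniform distribution. Diochnos and Turán [7] treated nondegenerate product distributions, with covariance in place of correlation. Diochnos [5] kept correlation and treated binomial distributions, using a mutator that is given the parameter $p$. In [6] he obtained one mutator for a range of values of $p$. Kanade, Valiant and Vaughan [17] evolved homogeneous halfspaces under spherically symmetric and product normal distributions. Nonlinear losses remove the restriction altogether [10], but they change the model. For Boolean loss, we know of no earlier result on conjunctions or halfspaces over the cube that allows an unknown graph of dependencies.

In this paper the distribution is an unknown Markov random field of constant degree $\Delta$ and width $\lambda$. Binomial distributions belong to the case $\Delta=0$. We prove the following.

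- Correlations with an arbitrary unknown halfspace determine the field up to a list of polynomial size, in time polynomial in $n$, $e^\lambda$ and the inverse accuracy (Theorem 1).
- For $\lambda=O(\log n)$, halfspaces are evolvable over every *samplable* family of such fields (Theorem 2). Over all such fields they are learnable from polynomially many correlational queries, if running time is not counted.
- For $\lambda=O(\log n)$ and fixed $k$, conjunctions, $k$-CNF, $k$-DNF and $k$-decision lists are evolvable over all such fields (Theorem 3).
- For $\Delta=9$ and superlogarithmic width, decision lists are not even weakly evolvable (Theorem 4).
- Learnability from statistical queries does not by itself imply such results, even for $\Delta=0$ and constant width (Theorem 5).

The difficulty is that a change in correlation may come from the distribution or from the target. We separate the two by *drilling*, a word we borrow from [5]. We guess the interactions of the eleven heaviest variables of the halfspace and cancel them. Flipping the eleventh then exposes a positive measure, which covers every point where a given lighter variable can affect the label. A convex program finds a test function that nearly vanishes on this measure but still correlates with the target. On that function, flipping the lighter variable reveals its conditional odds.

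Separating the heavy variables of a halfspace from the rest is a standard idea; see [21]. Reading a parameter from a single flip is used for truncated product distributions in [13], and our search for neighborhoods follows [3]. Those two works have access to samples. The lower bound combines Beigel's decision list [1] with secret sharing [14, 15].

The paper is organized as follows. Section 2 defines evolvability and Section 3 the distributions. Section 4 develops the drilling argument, and Section 5 recovers the field. Section 6 proves convergence. Section 7 gives the lower bounds, and Section 8 has further remarks.

## 2 Definition of Evolvability

Variables and labels take values in $\{-1,1\}$, with $1$ standing for TRUE. The *performance* of $h$ for a target $c$ and a distribution $\mathcal D$ is
$$\mathrm{Perf}_{\mathcal D}(h,c)=\mathbf E_{x\sim\mathcal D}[h(x)c(x)].$$
As in [9, 17], hypotheses may be randomized Boolean functions, which we identify with their means in $[-1,1]$.

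In each generation, a polynomial time mutator proposes polynomially many variants of the current hypothesis. Their performance is estimated on a sample of polynomial size. A variant is *beneficial* if it gains more than an inverse polynomial tolerance, and *neutral* if it stays within that tolerance. A beneficial variant is selected if there is one, and otherwise a neutral one.

**Definition 1 ([23]).** A class $\mathcal C$ is *evolvable over a family* $\mathcal F$ of distributions if one mutator has the following property. For every $c\in\mathcal C$, $\mathcal D\in\mathcal F$, $\varepsilon>0$ and initial hypothesis, the performance after $\mathrm{poly}(n,1/\varepsilon)$ generations is at least $1-\varepsilon$, with probability at least $1-\varepsilon$.

A *statistical query* (SQ) of tolerance $\tau$ returns $\mathbf E_{\mathcal D}[\chi(x,c(x))]$ to within $\tau$, where $|\chi|\le1$. It is *correlational* (a CSQ) if $\chi(x,c(x))=g(x)c(x)$. A query algorithm is *efficient* if it runs in polynomial time and uses efficiently computable queries of inverse polynomial tolerance. It may be randomized. We use two known results.

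**Fact 1 ([9, Theorems 1.1 and 4.1]).** *A class is evolvable over $\mathcal F$ if and only if it is efficiently learnable from CSQs over $\mathcal F$.*

**Fact 2 ([2, 8]).** *Halfspaces on $\{-1,1\}^n$ are efficiently learnable from SQs over all distributions.*

## 3 Preliminaries

Let $x^S=\prod_{i\in S}x_i$. A *Hamiltonian* $\psi=\sum_{S\ne\emptyset}\psi_Sx^S$ defines the *Markov random field* $\mathcal D_\psi(x)\propto e^{\psi(x)}$. Two variables are *neighbors* if they occur together in a monomial with nonzero coefficient.

**Definition 2.** The family $\mathcal M(\Delta,\lambda)$ consists of the fields in which every variable $x_j$ has at most $\Delta$ neighbors and satisfies $\sum_{S\ni j}|\psi_S|\le\lambda$. We call $\Delta$ the *degree* and, as in [19], $\lambda$ the *width*.

Throughout, $\Delta$ is fixed, and the degrees of polynomial bounds may depend on it. The *local field* $\ell_j=\sum_{S\ni j}\psi_Sx^{S\setminus\{j\}}$ depends only on the neighbors of $x_j$, and
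$$\frac{\Pr(x_j=1\mid\text{all other variables})}{\Pr(x_j=-1\mid\text{all other variables})}=e^{2\ell_j}.\tag{1}$$
Thus every assignment to $m$ variables has probability at least $\gamma^m$, where $\gamma=e^{-2\lambda}/2$.

**Definition 3.** A *contraction* of $\psi$ is a Hamiltonian $\tilde\psi$ such that every $\tilde\psi_S$ lies between $0$ and $\psi_S$. A family $\mathcal F\subseteq\mathcal M(\Delta,\lambda)$ is *samplable* if, given a rational contraction $\tilde\psi$ of a member and $\xi>0$, one can sample $\mathcal D_{\tilde\psi}$ within total variation distance $\xi$, in time polynomial in the input length and $1/\xi$.

The sampler is not told which member of $\mathcal F$ is the true distribution.

A *halfspace* is a function $c(x)=\mathrm{sgn}(w\cdot x-\theta)$ with arbitrary real weights. By a small perturbation we may assume that no weight is zero and that $w\cdot x\ne\theta$ on the cube. A *$k$-decision list* outputs the label of the first satisfied term in a list of terms with at most $k$ literals each. A *decision list* has $k=1$, and is a halfspace.

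### 3.1 The Recovery Algorithm

Algorithm 1 outlines the procedure analyzed in Sections 4 and 5.

> **Algorithm 1: Recovering a field from correlations with a halfspace**
>
> **Input:** $n$, $\Delta$, $\lambda$, an accuracy, and a CSQ oracle
> **Output:** a list of Hamiltonians
>
> For each guess of the eleven heaviest variables, the signs of their weights, and the terms of $\psi$ that contain them:
>
> 1. Cancel these terms by reweighting the queries (Lemma 1).
> 2. For each other variable $x_j$ and each assignment to at most $2\Delta$ further variables, maximize (4) and estimate the odds of $x_j$ (Lemma 5).
> 3. For each such $x_j$, choose a neighborhood on which the estimates are consistent.
> 4. Add the resulting Hamiltonian to the list.

Nothing is required of a wrong guess. On such a guess, queries are clipped to $[-1,1]$ and undefined quantities are set to zero.

## 4 Foundations for Evolvability

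Fix $\mathcal D=\mathcal D_\psi\in\mathcal M(\Delta,\lambda)$.

### 4.1 Drilling

Let $T$ be a set of at most $k$ variables, where $k$ is a constant. Write $x=(a,y)$, with $a$ the assignment to $T$. Delete from $\psi$ all monomials that meet $T$, and call the result $\psi'$. Its field $\mathcal D'$ on the variables $y$ again has degree at most $\Delta$ and width at most $\lambda$. We have
$$\mathcal D(a,y)=e^{\varphi(a,y)}\,\mathcal D'(y),\qquad \varphi=\varphi_\emptyset+\sum_{S\cap T\ne\emptyset}\psi_Sx^S,\tag{2}$$
where $\varphi_\emptyset$ is a normalizing constant. Define
$$C_a(g)=\mathbf E_{y\sim\mathcal D'}[c(a,y)\,g(y)].$$
The distribution of $y$ in this expression is the same for every $a$.

**Lemma 1 (Drilling).** *For $0<\zeta<1$ one can list, in time $\mathrm{poly}(n,e^\lambda,1/\zeta)$, pairs $(\tilde T,\tilde\varphi)$ with the following property. For every $T$ as above, some pair has $\tilde T=T$ and $\sum_S|\tilde\varphi_S-\varphi_S|\le\zeta/4$. Given this pair, for any $a$ and any $|g|\le 1$, one CSQ of tolerance $1/\mathrm{poly}(e^\lambda,1/\zeta)$ gives $C_a(g)$ to within $\zeta$.*

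*Proof.* The nonconstant part of $\varphi$ is bounded by $k\lambda$. Summing (2) over all $(a,y)$ gives $|\varphi_\emptyset|\le k(\lambda+1)$, so $|\varphi|\le k(2\lambda+1)$. At most $k2^\Delta$ monomials meet $T$, and each has at most $\Delta+1$ variables. We enumerate $T$, these monomials, and all coefficients on a sufficiently fine grid.

For the correct pair, the function $\mathbf 1[x_T=a]\,e^{-\tilde\varphi(x)}g(y)$ is bounded by $e^{k(2\lambda+1)+1}$. By (2), its correlation with $c$ is $\mathbf E_{\mathcal D'}[e^{\varphi-\tilde\varphi}c\,g]$, with $x_T$ set to $a$. This is within $e^{\zeta/4}-1\le\zeta/2$ of $C_a(g)$. One rescaled query finds it to within $\zeta/2$. ∎

### 4.2 The Pivotal Slab

For the rest of this section, $c$ is a halfspace and $n\ge12$. Number the variables so that $|w_1|\ge\dots\ge|w_n|$, and let $T=\{1,\dots,11\}$. The algorithm tries all signs on $T$, so after negating variables we may assume $w_1,\dots,w_{11}>0$.

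Fix $j\notin T$. Fix a set $N$ of at most $2\Delta$ variables outside $T\cup\{j\}$ that contains the neighbors of $x_j$ in $\mathcal D'$, and an assignment $z$ to $N$. Let $u$ denote the variables outside $T\cup N\cup\{j\}$.

Under $\mathcal D'$ conditioned on $y_N=z$, the variable $x_j$ is independent of $u$. Let $\mu$ be the conditional law of $u$, and put
$$\pi_b=\Pr_{\mathcal D'}(y_N=z,\ x_j=b),\qquad \pi=\gamma^{2\Delta+1}.$$
Then $\pi_1,\pi_{-1}\ge\pi$. Our aim is to find $\pi_1/\pi_{-1}$.

Set $x_1=\dots=x_{10}=\alpha$, $x_{11}=\beta$ and $x_j=b$. The label becomes $\mathrm{sgn}(v_\alpha(u)+\beta w_{11}+bw_j)$, where
$$v_\alpha(u)=\alpha(w_1+\dots+w_{10})+\sum_{i\in N}w_iz_i+\sum_i w_iu_i-\theta .$$
Applying Lemma 1 to $g(u)\mathbf 1[y_N=z,\,x_j=b]$, we can estimate
$$C_{\alpha,\beta,b}(g)=\pi_b\,\mathbf E_\mu\big[\mathrm{sgn}(v_\alpha+\beta w_{11}+bw_j)\,g\big].$$
Hence we can also estimate
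$$\sigma_\alpha(g)=\frac12\sum_{b=\pm1}\big(C_{\alpha,1,b}(g)-C_{\alpha,-1,b}(g)\big).\tag{3}$$
Define the *slab* $R_\alpha=\{u:\ |v_\alpha(u)|<w_{11}+|w_j|\}$.

**Lemma 2 (Domination).** *Outside $R_\alpha$ the label is $\mathrm{sgn}(v_\alpha)$, whatever $\beta$ and $b$ are. Moreover, $\sigma_\alpha(g)=\mathbf E_\mu[s\,g]$ for a function $s$ that vanishes outside $R_\alpha$ and satisfies $\pi\le s\le 1$ on $R_\alpha$.*

*Proof.* Since $w\cdot x-\theta$ never vanishes, $v_\alpha$ avoids the four points $\pm w_{11}\pm w_j$. The first claim follows. By (3),
$$s=\sum_{b=\pm1}\pi_b\,\mathbf 1\big[\,|v_\alpha+bw_j|<w_{11}\big].$$
As $|w_j|\le w_{11}$, the closed intervals of radius $w_{11}$ around $w_j$ and $-w_j$ have union $[-w_{11}-|w_j|,\,w_{11}+|w_j|]$. The value $v_\alpha$ is never one of their endpoints. So some indicator is $1$ on $R_\alpha$, and both are $0$ elsewhere. Finally, $\pi_1+\pi_{-1}\le1$. ∎

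Thus $\sigma_\alpha$ is a positive measure, although it was obtained from correlations alone. Let $\mathcal L$ be the set of affine functions of $u$ with all coefficients in $[-n,n]$. Its members are bounded by $n^2$.

**Lemma 3 (Escaping the Slab).** *There are $\alpha\in\{-1,1\}$ and $L^*\in\mathcal L$ such that $|L^*|\le1$ on $R_\alpha$ and $C_{\alpha,1,1}(L^*)\ge3\pi_1$.*

*Proof.* We have $v_1-v_{-1}\ge20w_{11}$ everywhere. Hence $\mathbf E_\mu|v_\alpha|\ge10w_{11}$ for some $\alpha$. Put $L^*=v_\alpha/(2w_{11})$. Then $\mathbf E_\mu|L^*|\ge5$, and $|L^*|<1$ on $R_\alpha$.

The product of $L^*$ and the label equals $|L^*|$ outside the slab, and is at least $|L^*|-2$ inside it. Therefore $C_{\alpha,1,1}(L^*)\ge3\pi_1$.

The nonconstant coefficients of $L^*$ are at most $1/2$ in absolute value, so $L^*\in\mathcal L$ unless its constant term exceeds $n$ in absolute value. In that case $L^*$ has constant sign and $|L^*|>n/2$ everywhere. The slab is then empty and the label is constant, so one of the constants $\pm3$ can replace $L^*$. ∎

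### 4.3 A Concave Objective

For $L\in\mathcal L$, let $g_L=L-\max\{-1,\min\{1,L\}\}$. Thus $|g_L|=\max\{0,|L|-1\}$. Given $0<\eta<1/2$, put $M=4/(\pi\eta)$ and
$$F_\alpha(L)=C_{\alpha,1,1}(L)-M\,\sigma_\alpha(|g_L|).\tag{4}$$
By Lemma 2, $F_\alpha$ is concave in $L$. By Lemma 3, its maximum is at least $3\pi_1$ for some $\alpha$.

**Lemma 4 (Reading the Odds).** *For either value of $\alpha$, suppose that $F_\alpha(L)\ge2\pi_1$. Then $C_{\alpha,1,1}(g_L)\ge\pi_1$, and*
$$\frac{C_{\alpha,1,-1}(g_L)}{C_{\alpha,1,1}(g_L)}=(1+\xi)\,\frac{\pi_{-1}}{\pi_1}\qquad\text{with }|\xi|\le\eta/2 .$$

*Proof.* Write $g=g_L$ and $A_b=C_{\alpha,1,b}(g)$. Since $|L-g|\le1$,
$$A_1\ge C_{\alpha,1,1}(L)-\pi_1\ge\pi_1+M\sigma_\alpha(|g|).$$
Hence $A_1\ge\pi_1$ and $\sigma_\alpha(|g|)\le A_1/M$. The labels for $b=1$ and $b=-1$ agree outside the slab. By Lemma 2,
$$\left|\frac{A_{-1}}{\pi_{-1}}-\frac{A_1}{\pi_1}\right|\le2\,\mathbf E_\mu\big[|g|\mathbf 1_{R_\alpha}\big]\le\frac{2\sigma_\alpha(|g|)}{\pi}\le\frac\eta2A_1\le\frac\eta2\cdot\frac{A_1}{\pi_1}.$$
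Divide by $A_1/\pi_1$. ∎

## 5 Adaptation to an Unknown Field

### 5.1 Determining a Local Field

Let $\ell'_j$ be the local field of $x_j$ in $\mathcal D'$.

**Lemma 5.** *In the setting of Section 4.2, and given a correct guess, $\ell'_j(z)$ can be computed to within $\eta$ from CSQs. The time and the inverse tolerance are $\mathrm{poly}(n,e^\lambda,1/\eta)$.*

*Proof.* Identify $L$ with its vector of coefficients. A supergradient of $F_\alpha$ at $L$ has the coordinates
$$C_{\alpha,1,1}(f)-M\,\sigma_\alpha\big(f\cdot\mathrm{sgn}(g_L)\big).$$
Here $f$ ranges over the constant $1$ and the variables $u_i$, and $\mathrm{sgn}(0)=0$. Each coordinate is bounded by $M+1$. Lemma 1 estimates it to within $(2M+1)\zeta$.

We use projected supergradient ascent; see [12] for its use with statistical queries. Suppose the domain has diameter $d$, and the estimated supergradients have Euclidean norm at most $G$ and Euclidean error at most $\rho$. The usual regret bound for the estimated vectors, together with concavity, shows that the average of $m$ iterates has value within $dG/\sqrt m+d\rho$ of the maximum.

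Here $d\le2n^{3/2}$, $G=O(M\sqrt n)$ and $\rho=O(M\zeta\sqrt n)$. Polynomial values of $m$ and $1/\zeta$ therefore make the loss at most $\pi/4$.

We do this for both values of $\alpha$, estimate the two objective values to within $\pi/4$, and keep the better pair $(\alpha,L)$. It satisfies $F_\alpha(L)\ge3\pi_1-3\pi/4\ge2\pi_1$.

By (1), $\ell_j'(z)=\frac12\ln(\pi_1/\pi_{-1})$. By Lemma 4, this is within $\eta/2$ of
$$\tfrac12\ln\big(C_{\alpha,1,1}(g_L)/C_{\alpha,1,-1}(g_L)\big).$$
Both numbers in the ratio are at least $\pi/2$. Estimating them to within $\pi\eta/16$ adds an error of at most $\eta/2$. All functions queried are bounded by $n^2$, so the tolerance stays inverse polynomial. ∎

### 5.2 Determining the Hamiltonian

**Theorem 1 (Recovery).** *Fix $\Delta$. There is a deterministic CSQ algorithm with the following guarantee for every halfspace $c$, every $\mathcal D_\psi\in\mathcal M(\Delta,\lambda)$ and every $0<\xi<1$. It outputs a list containing a contraction $\tilde\psi$ of $\psi$ with $\sum_S|\tilde\psi_S-\psi_S|\le\xi$. Its running time and inverse tolerance are $\mathrm{poly}(n,e^\lambda,1/\xi)$.*

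*Proof.* Put $\eta=\xi/(6n2^\Delta)$, and consider a correct guess with $\zeta\le\eta$ small enough for Lemma 5. It gives the coefficients of the monomials that meet $T$ to within $\eta$. If $n\le11$, we let $T$ contain all variables and go to the last paragraph.

Fix $j\notin T$, and let $\Gamma$ be its set of neighbors in $\mathcal D'$. Run the procedure of Lemma 5 for every set $N$ of at most $2\Delta$ variables outside $T\cup\{j\}$, and every assignment to $N$. This gives a function $\hat\ell_N$ of the variables in $N$. Whenever $N\supseteq\Gamma$, we have $\|\hat\ell_N-\ell_j'\|_\infty\le\eta$.

Choose $N$ with $|N|\le\Delta$ such that
$$\|\hat\ell_{N\cup N'}-\hat\ell_N\|_\infty\le2\eta\qquad\text{for all }N'\text{ with }|N'|\le\Delta .$$
The set $\Gamma$ passes this test. For any $N$ that passes, taking $N'=\Gamma$ shows that $\|\hat\ell_N-\ell'_j\|_\infty\le3\eta$. So every Fourier coefficient of $\hat\ell_N$ is within $3\eta$ of the corresponding coefficient of $\ell'_j$. For $S$ disjoint from $T$ and $j=\min S$, the coefficient of $x^{S\setminus\{j\}}$ in $\ell'_j$ is $\psi_S$.

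We now know every $\psi_S$ to within $3\eta$. Move each estimate towards zero by $3\eta$, stopping at zero. The result is a contraction of $\psi$ with error at most $6\eta$ in each coefficient. Since $\psi$ has at most $n2^\Delta$ monomials, the total error is at most $\xi$. ∎

## 6 Convergence

The following lemma is the simulation of Bshouty and Feldman [4], applied to a list.

**Lemma 6.** *Let $\mathcal C$ be efficiently learnable from SQs. Suppose that, for any inverse polynomial $\tau$, an efficient CSQ algorithm produces a list of efficient procedures, which may themselves use CSQs. Suppose that one of them estimates $\mathbf E_{\mathcal D}[f]$ to within $\tau$, with high probability, for every efficiently computable $|f|\le1$. Then $\mathcal C$ is efficiently learnable from CSQs.*

*Proof.* Every SQ has the form $\chi(x,c(x))=\chi_0(x)+c(x)\chi_1(x)$ with $|\chi_0|,|\chi_1|\le1$. The second term is a CSQ. For each procedure on the list, run the SQ learner within its time bound, using that procedure for the first term. With high probability some run returns a hypothesis of performance at least $1-\varepsilon/2$. Estimate the performance of all the hypotheses to within $\varepsilon/4$, and return the best. ∎

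### 6.1 Halfspaces

**Theorem 2.** *Fix $\Delta$ and let $\lambda=O(\log n)$.*

*(a) Halfspaces are evolvable over every samplable family $\mathcal F\subseteq\mathcal M(\Delta,\lambda)$.*

*(b) Over all of $\mathcal M(\Delta,\lambda)$, halfspaces are learnable from $\mathrm{poly}(n,1/\varepsilon)$ CSQs of inverse polynomial tolerance, by an algorithm of unrestricted running time.*

*Proof.* Apply Theorem 1. For the good member $\tilde\psi$ of the list, $\mathcal D_{\tilde\psi}/\mathcal D_\psi$ lies between $e^{-2\xi}$ and $e^{2\xi}$. So the two fields are within total variation distance $O(\xi)$.

For (a), use the sampler to estimate expectations under each member of the list, stopping it at its time bound. The good member is a contraction of $\psi$, so the sampler works for it. Lemma 6 and Facts 1 and 2 complete the proof. For (b), compute the expectations by summing over the cube. ∎

**Corollary 1.** *Fix $\Delta$ and let $\lambda=O(\log n)$. Halfspaces are evolvable over each of the following subfamilies of $\mathcal M(\Delta,\lambda)$.*

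1. *The fields whose graph has treewidth at most a fixed constant.*
2. *The ferromagnetic Ising models, where $\psi$ is quadratic with nonnegative coefficients.*
3. *The fields with $\sum_{S\ni j}(|S|-1)|\psi_S|\le0.99$ for every $j$.*

*Proof.* Each family is closed under contraction. The first is sampled by dynamic programming on a tree decomposition. The second is sampled by [16, 20], after the linear terms are replaced by couplings to one additional spin. The third satisfies Dobrushin's condition, so Glauber dynamics mixes in polynomial time. ∎

The first family contains the Markov chains of any fixed order whose initial and transition probabilities are at least $n^{-O(1)}$. The transitions may vary along the chain, and the order of the variables may be unknown. The second family includes low temperature models with long range correlations.

### 6.2 Conjunctions and Decision Lists

**Theorem 3.** *Fix $\Delta$ and $k$, and let $\lambda=O(\log n)$. Then $k$-decision lists are evolvable over all of $\mathcal M(\Delta,\lambda)$. In particular, so are conjunctions, $k$-CNF and $k$-DNF.*

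*Proof.* A $k$-decision list is a halfspace in $O(n^k)$ terms, so Fact 2 gives an SQ learner. The target is constant on the subcube $x_T=a$ defined by its first satisfiable term. We guess $T$, $a$ and this constant, and apply Lemma 1. Since $C_a(g)=\pm\mathbf E_{\mathcal D'}[g]$, we can estimate expectations under $\mathcal D'$. By (2),
$$\mathbf E_{\mathcal D}[f]=\mathbf E_{\mathcal D'}\Big[\sum_{a'}e^{\varphi(a',y)}f(a',y)\Big].$$
Replacing $\varphi$ by $\tilde\varphi$ changes this by at most $\zeta/2$, and the function in brackets is bounded by $\mathrm{poly}(e^\lambda)$. Now use Lemma 6 and Fact 1. ∎

## 7 Limits on Efficient Evolution

Both lower bounds use a standard argument.

**Lemma 7.** *Let $(c,\mathcal D)$ be random, and let $\rho(g)$ depend only on $g$. Suppose that $\mathbf E\,|\mathrm{Perf}_{\mathcal D}(g,c)-\rho(g)|\le\kappa$ for all $|g|\le1$. Then, for some valid oracle, any algorithm making $q$ CSQs of tolerance $\tau$ outputs an $h$ with performance above $\rho(h)+\tau$ with probability at most $(q+1)\kappa/\tau$.*

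*Proof.* The oracle answers $\rho(g)$ whenever that answer is valid. Fix the coins of the algorithm, and consider the run in which every answer is $\rho(g)$. Its queries and its output do not depend on $(c,\mathcal D)$. Apply Markov's inequality to these $q+1$ functions. ∎

### 7.1 The Width

We first hide a decision list from all tests on $r$ variables. The function is Beigel's [1], and the measure is of the kind used as a dual witness in [22].

**Lemma 8.** *For every $r$ there is an $m$ with the following property. For every $t$ there are a decision list $c$ on $mt$ variables and a distribution $\mathcal Z$ such that $|\mathbf E_{\mathcal Z}[cf]|\le2^{-t}$ whenever $|f|\le1$ and $f$ depends on at most $r$ variables. For fixed $r$, a circuit of size $\mathrm{poly}(t)$ samples $\mathcal Z$ within total variation distance $2^{-t}$.*

*Proof.* Write $\equiv$ between signed measures that agree on all polynomials of degree at most $r$. On a block of $m=Q^r$ variables, let $U_i$ be uniform on the assignments with exactly $i$ true variables. The $U_i$-mean of a polynomial of degree at most $r$ is a polynomial in $i$ of degree at most $r$. Lagrange interpolation gives
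$$U_0\equiv\sum_{i=0}^r a_iU_{Q^i},\qquad a_i=\prod_{l\ne i}\frac1{1-Q^{\,i-l}} .$$
As $Q\to\infty$, we have $a_0\to1$ and $a_i\to0$ for $i\ge1$. So for a large integer $Q$ we get $U_0\equiv A-B$. Here $A$ and $B$ are nonnegative measures on assignments with a true variable, and $B$ has mass at most $1/2$.

Take $t$ blocks. Let $c=(-1)^j$, where $j$ is the first block containing a true variable, and $j=t+1$ if there is none. Put
$$\nu=\sum_{j=1}^t(-1)^j\,U_0^{\otimes(j-1)}\otimes A\otimes B^{\otimes(t-j)}+(-1)^{t+1}U_0^{\otimes t}.$$
The sign of $\nu$ is $c$ on its support, and $|\nu|$ has mass at least $1$. Substituting $A\equiv U_0+B$ makes the sum telescope to $\nu\equiv-B^{\otimes t}$. Hence $|\nu(f)|\le2^{-t}$.

Let $\mathcal Z$ be $|\nu|$ normalized. It is a mixture of $t+1$ products of fixed block distributions, which gives the circuit. ∎

A sampling circuit has local dependencies, but its internal wires may reveal the label. We hide them with the protocol of Goldreich, Micali and Wigderson [14], in the manner of the private circuits of [15].

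**Lemma 9.** *Fix $r$. Let a circuit of size $s$ map uniform bits to outputs $z$. There is a circuit of size $O(s)$ on uniform bits, with fan-in at most $3$ and fan-out at most $2$, whose outputs $z$ have the same law. In it, the conditional law of any $r$ wires given $z$ depends on at most $r$ coordinates of $z$.*

*Proof.* Work over $\mathbb F_2$, and assume the original circuit consists of NAND gates. There are parties $0,\dots,r$. Each original wire $u$ is the sum of shares $u^0,\dots,u^r$, and party $a$ owns $u^a$. The shares of the inputs are independent uniform bits.

Consider a gate $1+uv$. For each ordered pair $a\ne b$, create a fresh uniform bit $\rho_{ab}$ owned by $a$, and a single gate $\rho'_{ab}=\rho_{ab}+u^av^b$ owned by $b$. Party $a$ computes its share as
$$u^av^a+\sum_{b\ne a}(\rho_{ab}+\rho'_{ba}),$$
adding $1$ if $a=0$. These shares sum to $1+uv$. For each output $z_i$, a separate output party adds up its shares. Intermediate wires belong to the party that computes them. We reduce the fan-out with copy gates, each owned by the owner of the copied wire.

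Given $r$ wires, some party $a^*\in\{0,\dots,r\}$ owns none of them. Let $\Omega$ consist of the fresh random bits of the other parties, including their input shares, together with all the bits $\rho'_{a^*b}$.

The original inputs and $\Omega$ determine all the random bits, gate by gate, and the numbers of bits agree. The correspondence is therefore a bijection. So $\Omega$ is independent of the original inputs, and hence of $z$.

By induction, every wire of a party in $\{0,\dots,r\}\setminus\{a^*\}$ is a function of $\Omega$. Every wire of the $i$-th output party is a function of $\Omega$ and $z_i$, since these determine the missing share. The $r$ wires involve at most $r$ output parties. ∎

**Theorem 4.** *Fix $r\ge1$ and let $n$ be sufficiently large. Suppose an algorithm of unrestricted running time makes $q$ CSQs of tolerance $\tau$. Suppose that it reaches performance above $\tau$ with probability at least $1/2$, for every decision list and every field in $\mathcal M(9,\,12(r+1)\ln n)$. Then $(q+1)/\tau\ge n^{r/3}/2$.*

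*Proof.* Apply Lemma 8 with $t=\lceil r\log_2n\rceil$, and then Lemma 9. The resulting circuit has $K=\mathrm{polylog}(n)$ wires. Regard them as variables, with Hamiltonian equal to $J=(r+1)\ln n$ times the number of correctly evaluated gates, up to an additive constant.

Each variable occurs in at most three gates, and each gate involves at most four variables. So the degree is at most $9$. An indicator on four variables has Fourier coefficients of total absolute value at most $4$, so the width is at most $12J$.

In this field the inputs are uniform, and the gates fail independently with probability $1/(1+e^J)$. Its total variation distance from the noiseless circuit is at most $Ke^{-J}\le n^{-r}$. By Lemmas 8 and 9, every set $S$ of at most $r$ wires satisfies
$$|\mathbf E[c\,x^S]|\le5n^{-r}.$$

Take $K$ disjoint groups of $P=\lfloor n/K\rfloor$ coordinates. Place wire $i$ at a uniformly random position $s(i)$ in group $i$, independently for each $i$. Let all unused coordinates be independent and uniform. For $|g|\le1$ with Fourier coefficients $\hat g$,
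$$\mathrm{Perf}(g,c)=\sum_{S\subseteq[K]}\mathbf E[c\,x^S]\;\hat g(s(S)).$$
The set $s(S)$ is uniform among $P^{|S|}$ sets, so Parseval's identity gives $\mathbf E_s|\hat g(s(S))|\le P^{-|S|/2}$. Hence, for large $n$,
$$\mathbf E_s|\mathrm{Perf}(g,c)|\le5(K+1)^rn^{-r}+\sum_{i>r}\big(K/\sqrt P\big)^i\le n^{-r/3}.$$
Apply Lemma 7 with $\rho=0$. ∎

**Corollary 2 (Sharp Threshold).** *Fix $\Delta\ge9$. For a function $\lambda=\lambda(n)$, the following are equivalent.*

1. *$\lambda=O(\log n)$.*
2. *Decision lists are evolvable over $\mathcal M(\Delta,\lambda)$.*
3. *Halfspaces are learnable over $\mathcal M(\Delta,\lambda)$ from polynomially many CSQs of inverse polynomial tolerance, with unrestricted running time.*

*Proof.* Theorems 2 and 3 show that the first statement implies the others. If it fails, then for every $r$ we have $\lambda\ge12(r+1)\ln n$ for infinitely many $n$. Theorem 4 and Fact 1 then refute the other two. ∎

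### 7.2 The Concept Class

One might hope that a simple unknown distribution is never an obstacle to evolving a class that is learnable from SQs. This is false.

**Theorem 5.** *Let $\mathcal F$ be the family of product distributions in which every variable is true with probability in $[1/4,3/4]$. There is a class that is efficiently learnable from SQs over $\mathcal F$, but is not evolvable over $\mathcal F$.*

*Proof.* Read the variables as bits. Let $m=\lfloor\log_2n\rfloor$, with $n$ large. Form $m$ groups, each with $P=\lfloor n/(m(2m+1))\rfloor$ blocks of $2m+1$ variables. A secret $s\in[P]^m$ selects one block from each group. Call the variables of the $j$-th selected block $u_j,y_{j1},\dots,y_{jm},y'_{j1},\dots,y'_{jm}$. Define
$$Y_l=\bigoplus_jy_{jl},\qquad Y_l'=\bigoplus_jy'_{jl},\qquad c_s=\prod_{l=1}^m(-1)^{u_lY_lY'_l}.$$

Under any member of $\mathcal F$ the $m$ factors are independent, and $\Pr(Y_lY_l'=1)\in[1/5,1/3]$. So each factor has mean at least $1/2$, and the $l$-th has covariance at most $-3/40$ with $u_l$. Thus $|\mathrm{Cov}(c_s,u_l)|\ge3/(20n)$. The variables of unselected blocks have covariance zero with $c_s$. Statistical queries therefore find $s$.

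Now let $\mathcal D_s$ set each $u_l$ to $1$ with probability $2/3$, and let all other bits be uniform. Its density with respect to the uniform distribution $\mathcal U$ is $W_s=(2/3)^m\prod_l2^{u_l}$. Put $\Psi_s=c_sW_s-(2/3)^m$.

Averaging over the $y$ and $y'$ variables of any one selected block turns $c_s$ into $\prod_l2^{-u_l}$. So $\Psi_s$ averages to zero over each selected block. It follows that the functions $\Psi_s$ are pairwise orthogonal under $\mathcal U$. Also $\mathbf E_{\mathcal U}\Psi_s^2\le\mathbf E_{\mathcal U}W_s^2=(10/9)^m\le n$.

Let $\rho(g)=(2/3)^m\,\mathbf E_{\mathcal U}[g]$. For $|g|\le 1$, Bessel's inequality gives
$$\mathbf E_s\big|\mathrm{Perf}_{\mathcal D_s}(g,c_s)-\rho(g)\big|=\mathbf E_s\big|\mathbf E_{\mathcal U}[g\Psi_s]\big|\le\sqrt{n/P^m}=n^{-\Omega(\log n)}.$$
Since $|\rho|\le(2/3)^m$, Lemma 7 and Fact 1 complete the proof. ∎

## 8 Further Remarks

The exponents in our upper bounds grow with $\Delta$, and some growth is unavoidable. The hard distributions of [11] for conjunctions of $k$ variables are fields of degree less than $k$, with width bounded in terms of $k$. They force complexity $n^{\Omega(k)}$ at error $2^{-k}/6$.

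Theorem 2(a) uses a sampler, as does the uniform simulation of statistical queries for a single known distribution [4, 9]. We do not know whether halfspaces are evolvable in polynomial time over all of $\mathcal M(\Delta,O(\log n))$. By Theorem 2(b), any obstacle would be computational.

Our mutators carry their computation in the representation of the hypothesis, whereas the swapping algorithm of [5, 23] uses conjunctions alone. It would be interesting to find an equally simple mechanism for Markov chains. Fields with hidden variables, and threshold functions of higher degree under dependent attributes, are not covered by our argument.
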